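# Concavity on large convex sets of logarithmic concave measures with bounded Hessian, with application to stochastic programming

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In programming under a probabilistic constraint, a decision $x$ is admitted when

$$h(x)=P\{g_1(x)\ge\beta_1,\dots,g_m(x)\ge\beta_m\}\ge p. \tag{1.1}$$

By the theorem of Prékopa [19], the admitted decisions form a convex set if $\beta=(\beta_1,\dots,\beta_m)$ has a logarithmic concave distribution and the $g_i$ are concave. In many models the $g_i$ are products or quotients and are not concave. On the other hand, $p$ is usually close to 1, and the theorem makes no use of this. We ask whether a high level $p$ can compensate for the missing concavity, and whether the required level must grow with the size of the problem.

Such a compensation was found by Henrion and Strugarek [11] for independent $\beta_i$. Van Ackooij and Malick [1] obtained it for elliptical distributions, at levels depending on the dimension; see also [15], [21]. For the normal distribution, Ehrhard's inequality [8] shows that the measure is concave, and not merely logarithmic concave, on convex sets of probability at least $1/2$. These results rest on independence, on rotational symmetry or on a special copula.

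We assume none of these. Let $\xi$ be a random vector in $R^n$ with density $e^{-Q}$, where

$$Q \text{ is convex and differentiable on } R^n,\qquad |\nabla Q(y)-\nabla Q(y')|\le L|y-y'|. \tag{1.2}$$

Let $c$ be a constant for which the Poincaré inequality

$$\operatorname{Var} f(\xi)\le c^2\,E|\nabla f(\xi)|^2 \tag{1.3}$$

holds for all Lipschitz functions $f$. Every logarithmic concave distribution has such a constant. We put $\Gamma=Lc^2$ and, increasing $L$ if necessary, suppose that $\Gamma\ge1$. We write $P\{A\}$ for $P\{\xi\in A\}$.

The principal result, Theorem 2 in Section 3, gives a level that depends on $\Gamma$ and on the permitted departure from concavity, but not on $m$ or $n$. It has the following geometric consequence. Let $E\xi=0$, $q\le1$ and $b>1$. If $A$ and $B$ are compact convex sets of probability at least $1-\delta_b(e^{1-q}\Gamma)^{-b}$, where $\delta_b>0$ depends only on $b$, then

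$$P\{\lambda A+_q(1-\lambda)B\}\ge\lambda P\{A\}+(1-\lambda)P\{B\}\qquad(0<\lambda<1). \tag{1.4}$$

Here $\lambda A+_q(1-\lambda)B$ is the largest convex set whose support function does not exceed the $q$-th power mean of the support functions of $A$ and $B$. It is contained in the Minkowski combination. Thus, for large sets, (1.4) improves both sides of Prékopa's inequality.

The case $q=0$, with a geometric mean on the right, is the logarithmic Brunn–Minkowski inequality proposed in [3]. Hosle, Kolesnikov and Livshyts [12] proved it for the normal distribution, and certain others, for symmetric sets containing a ball of radius of order $\sqrt n$. The preprint [18] presents a proof for all even logarithmic concave measures and all symmetric convex sets. In (1.4) neither the measure nor the sets need be symmetric, and $q$ may be negative.

The proof has two parts. In Section 2 we show that the density of a convex function of $\xi$ cannot break off abruptly. In Section 3 we show that a failure of concavity would produce a convex function whose density does so. Section 4 contains examples and shows what cannot be improved. Section 5 returns to (1.1).

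We use the following known results.

**Theorem of Prékopa** ([19], [20]). *Integrating a logarithmic concave function with respect to some of its variables gives a logarithmic concave function of the others.*

**Theorem of Grünbaum** (see [16]). *If a real random variable $\beta$ has a logarithmic concave density, then $P\{\beta\le E\beta\}\le1-1/e$.*

**Theorem of Caffarelli** ([5]; see [10] for this form and [17] for the Jacobian equation). *Let $e^{-W}$ and $e^{-W_1}$ be probability densities on $R^n$. Suppose that the first has finite second moments and the second has compact support. Suppose also that $|x|^2-W$ and $W_1-|x|^2/2$ are convex, the latter with the value $+\infty$ allowed. Then some gradient $T$ of a convex function carries the first measure to the second and has Lipschitz constant at most $\sqrt2$. Almost everywhere,*

$$e^{-W(x)}=e^{-W_1(Tx)}\det DT(x).$$

**2. A tail inequality.** Throughout this section $k\ge2$ is an integer, and $C_k$ denotes constants depending only on $k$.

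**Theorem 1.** *Let $\xi$ satisfy* (1.2) *and* (1.3). *Let $X$ be a finite convex function on $R^n$ with $P\{X(\xi)\le-1\}\ge3/4$. Then*

$$\limsup_{s\downarrow0}\frac1s\,P\{-s<X(\xi)\le0\}\le C_k\,\Gamma\,\bigl(P\{X(\xi)>0\}\bigr)^{1-1/k}. \tag{2.1}$$

We begin with probability measures $\nu=e^{-W}dx$ for which

$$W-\tfrac12|x|^2\quad\text{and}\quad|x|^2-W\quad\text{are convex on }R^n. \tag{2.2}$$

Such a $W$ has a Lipschitz gradient. Prékopa's inequality concerns a set lying between two given sets. The first lemma concerns a set lying beyond them. The identity (2.5) in its proof is the one used in transportation proofs of Talagrand's inequality; see [6].

**Lemma 1.** *Let $\nu$ satisfy* (2.2), *and let $A$ be a closed convex set with $\nu(A)=e^{-H}>0$.*

(a) *Let $B,G$ be Borel sets such that $\nu(B)>0$ and $2x-y\in G$ for all $x\in B$, $y\in A$. Then*

$$\nu(G)\ge\nu(B)\exp\{-4H/\nu(B)\}. \tag{2.3}$$

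(b) *The barycentres of $\nu$ and of $\nu(\,\cdot\mid A)$ are at distance at most $\sqrt{2H}$.*

*Proof.* By exhaustion we may suppose that $A$ is compact. Let $T$ be the map from $\nu$ to $\nu(\,\cdot\mid A)$ given by the theorem of Caffarelli. It is continuous, so all its values lie in $A$. Put

$$V(x)=x-Tx,\qquad Sx=2x-Tx.$$

At almost every point, the eigenvalues $\ell_j$ of the symmetric matrix $DT$ lie in $(0,\sqrt2]$ and

$$W(Tx)-W(x)-\sum_j\log\ell_j=H. \tag{2.4}$$

With $\omega(u)=u-\log(1+u)\ge0$, define

$$\Delta=\sum_j\omega(\ell_j-1)+\bigl[W(Tx)-W(x)+\nabla W\cdot V\bigr],$$

$$\Delta'=\sum_j\omega(1-\ell_j)+\bigl[W(Sx)-W(x)-\nabla W\cdot V\bigr].$$

By (2.2), both square brackets lie between $|V|^2/2$ and $|V|^2$. The formula

$$\omega(u)=u^2\int_0^1\frac{t\,dt}{1+tu}$$

gives $\omega(-u)\le3\omega(u)$ for $-1<u\le1/2$. Hence $0\le\Delta'\le3\Delta$.

By (2.4), $\operatorname{div}V-\nabla W\cdot V=H-\Delta$. The fields $V$ and $\nabla W$ are Lipschitz and $\nu$ has Gaussian decay. Integration by parts therefore gives

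$$\int\Delta\,d\nu=H. \tag{2.5}$$

In particular $\int|V|^2d\nu\le2H$. The difference of the barycentres is $\int V\,d\nu$, which proves (b).

The map $S$ is Lipschitz. It is injective because $|Sx-Sx'|\ge(2-\sqrt2)|x-x'|$. Almost everywhere,

$$\log\det DS-W(Sx)+W(x)=H-\Delta-\Delta'\ge-4\Delta.$$

Since $S(B)\subset G$, the change of variables formula gives $\nu(G)\ge\int_Be^{-4\Delta}d\nu$. Jensen's inequality, (2.5) and $\Delta\ge0$ now yield (2.3). ∎

**Lemma 2.** *Let $\nu$ satisfy* (2.2), *and let $X$ be a finite non-constant convex function. Put*

$$\varphi(s)=-\log\nu\{X\le-s\},\qquad\varepsilon=\nu\{X>0\},$$

*and suppose that $\varphi(1)<\infty$. Then the right derivative $J=\varphi'(0+)$ satisfies*

$$J\le C_k\,(1+\varphi(1))\,\varepsilon^{1-1/k}. \tag{2.6}$$

*Proof.* The function $\varphi$ is non-negative and non-decreasing. It is convex by the theorem of Prékopa, so $\varphi(s)\ge sJ$ for $s\ge0$. In particular $J\le\varphi(1)$, which settles the case $\varepsilon>1/4$. Since $X$ is unbounded from above, $\varepsilon>0$. We may thus suppose that $0<\varepsilon\le1/4$ and $J>0$.

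For $s>0$ apply (2.3) to

$$A=\{X\le-2s\},\qquad B=\{X>-s\},\qquad G=\{X>0\}.$$

This is allowed because $X(2x-y)\ge2X(x)-X(y)$. We obtain

$$\varphi(2s)\ge\frac{\nu(B)}4\log\frac{\nu(B)}\varepsilon,$$

which also holds trivially if $\nu(A)=0$. When $\varphi(s)\le1$ we have $\nu(B)=1-e^{-\varphi(s)}\ge\varphi(s)/2$. Putting $\Lambda=2\exp(2^{k+3})$, we conclude that

$$\Lambda\varepsilon\le\varphi(s)\le1\quad\text{implies}\quad\varphi(2s)\ge2^k\varphi(s). \tag{2.7}$$

Let $s_0=\Lambda\varepsilon/J$, so that $\varphi(s_0)\ge\Lambda\varepsilon$. By (2.7), monotonicity and induction,

$$\varphi(2^js_0)\ge\min\{1,\,2^{jk}\Lambda\varepsilon\}\qquad(j=0,1,\dots).$$

Take the least $j$ with $2^{jk}\varepsilon\ge1$, and put $s_1=2^js_0$. Then

$$\varphi(s_1)\ge1,\qquad J\le2\Lambda\varepsilon^{1-1/k}/s_1.$$

If $s_1\ge1$, this proves (2.6). If $s_1<1$, then $\varphi(0)\le\log(4/3)<1/2$ and convexity give

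$$\varphi(1)\ge\frac{\varphi(s_1)-\varphi(0)}{s_1}\ge\frac1{2s_1},$$

and (2.6) follows again. ∎

The third lemma is a standard consequence of the Poincaré inequality; compare [2].

**Lemma 3.** *Let $Z$ satisfy the Poincaré inequality with constant $c$. Let $f\ge0$ be $1$-Lipschitz, with $P\{f(Z)=0\}\ge1/2$. Then*

$$Ee^{f(Z)/c}\le12,\qquad Ee^{\tau f(Z)}\le\frac{144}{1-c^2\tau^2/4}\quad(0\le\tau<2/c). \tag{2.8}$$

*Proof.* By truncation we may suppose that $f$ is bounded. A random variable $u$ vanishing with probability at least $1/2$ satisfies $Eu^2\le2\operatorname{Var}u$, by the Cauchy–Schwarz inequality. For $g=e^{f(Z)/2c}$ this gives

$$E(g-1)^2\le2\operatorname{Var}g\le\tfrac12Eg^2.$$

Hence $Eg^2\le(1-2^{-1/2})^{-2}<12$. Applying the Poincaré inequality to $e^{\tau f/2}$, we then get

$$(1-c^2\tau^2/4)\,Ee^{\tau f(Z)}\le\bigl(Ee^{\tau f(Z)/2}\bigr)^2\le144.\qquad∎$$

*Proof of Theorem 1.* We may suppose that $X$ is not constant. After a dilation we have $L=1$ and $c^2=\Gamma$.

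We decompose the distribution of $\xi$ as in Eldan's localization method [9]. Let $Y=\xi+\zeta$, where $\zeta$ is an independent standard normal vector. The conditional distribution $\nu_y$ of $\xi$ given $Y=y$ has density proportional to $\exp\{-Q(x)-|x-y|^2/2\}$, so it satisfies (2.2).

Let $\varphi_y$ and $\varepsilon_y$ be the quantities of Lemma 2 for $\nu_y$. Put

$$A=\{X\le-1\},\qquad H(y)=\varphi_y(1)=-\log\nu_y(A).$$

Differentiation shows that $\nabla H(y)$ is the difference of the barycentres of $\nu_y$ and $\nu_y(\,\cdot\mid A)$. By Lemma 1(b), $f=\sqrt{2+2H}$ is therefore 1-Lipschitz.

Since $E\nu_Y(A)\ge3/4$, we have $\nu_Y(A)\ge1/2$, and hence $f(Y)<2$, with probability at least $1/2$. The vector $Y$ satisfies the Poincaré inequality with squared constant $\Gamma+1\le2\Gamma$. Lemma 3, applied to $\max(f-2,0)$, shows that

$$\bigl(E(1+H(Y))^k\bigr)^{1/k}\le C_k\Gamma. \tag{2.9}$$

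For $0<s\le1$ we have

$$\frac1s\,\nu_y\{-s<X\le0\}\le\frac{\varphi_y(s)-\varphi_y(0)}s\le H(y).$$

By dominated convergence and Lemma 2, the left side of (2.1) is at most

$$C_k\,E\bigl[(1+H(Y))\,\varepsilon_Y^{1-1/k}\bigr].$$

Since $E\varepsilon_Y=P\{X(\xi)>0\}$, Hölder's inequality and (2.9) complete the proof. ∎

**3. The main theorems.** For $\rho\ge0$ and $\kappa\ge0$, let $\psi$ be a function on $(0,\infty)$ with $\psi'(s)=s^{-\rho}e^{-\kappa s}$. It defines the mean

$$M_\lambda(s,t)=\psi^{-1}\bigl(\lambda\psi(s)+(1-\lambda)\psi(t)\bigr)\qquad(0\le\lambda\le1),$$

which we apply to vectors coordinatewise. For $\kappa=0$ this is the power mean of order $q=1-\rho$.

**Theorem 2.** *Let $\xi$ satisfy* (1.2) *and* (1.3). *Let $\rho\ge0$, $0\le\kappa<2/c$ and $b>(1-c\kappa/2)^{-1}$. There is a number $\delta\in(0,1/8]$, depending only on $b$ and $c\kappa$, such that the following holds with*

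$$p_0=1-\delta\,(e^\rho\,\Gamma)^{-b}. \tag{3.1}$$

*Let $a_1,\dots,a_m$ be any unit vectors such that the variables $\beta_i=a_i\cdot\xi$ have non-negative expectations. Let $F$ be the distribution function of $\beta$. If $F(z)\ge p_0$ and $F(z')\ge p_0$, then*

$$F\bigl(M_\lambda(z,z')\bigr)\ge\lambda F(z)+(1-\lambda)F(z')\qquad(0\le\lambda\le1). \tag{3.2}$$

*Remark 1.* By the theorem of Grünbaum, $P\{\beta_i\le0\}<3/4$. Hence $F(z)\ge3/4$ implies that all $z_i$ are positive, and the mean in (3.2) is defined.

*Remark 2.* When $\kappa=0$ the mean is homogeneous, so the $a_i$ may be any non-zero vectors. When $\rho=0$ the mean is defined on the whole line and commutes with translations, so the condition on the expectations may be omitted.

*Proof of Theorem 2.* Suppose first that the $a_i$ are linearly independent. Denote the partial derivatives of $F$ by $F_i$ and $F_{ij}$.

Complete $\beta$ to a system of linear coordinates. In these coordinates the density is positive and continuously differentiable, and by (1.2) both it and its gradient decay exponentially. The derivative $F_i(z)$ is the integral of this density over the $i$-th facet of the polyhedron $\{\beta\le z\}$. That facet moves by translation, linearly in $z$. It follows that $F$ is twice continuously differentiable, that $F_i>0$, and that $F_{ij}>0$ for $i\ne j$. By the theorem of Prékopa, each $F_i$ is logarithmic concave.

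We claim that, wherever $F(z)\ge p_0$,

$$\sum_{i,j}F_{ij}(z)u_iu_j+\sum_i\Bigl(\kappa+\frac\rho{z_i}\Bigr)F_i(z)u_i^2\le0\qquad(u\in R^m). \tag{3.3}$$

Suppose that this fails at $z$, and put $\varepsilon=1-F(z)$. The matrix of the form (3.3) has positive entries off the diagonal and a positive largest eigenvalue. By the Perron–Frobenius theorem, this eigenvalue has an eigenvector $v$ with positive coordinates. (This use of positivity goes back to Alexandrov's work on mixed volumes; see [22].) Thus

$$-\sum_jF_{ij}(z)v_j\le\Bigl(\kappa+\frac\rho{z_i}\Bigr)F_i(z)v_i\qquad(i=1,\dots,m). \tag{3.4}$$

Since $F(z-tv)\to0$ as $t\to\infty$, we can normalize $v$ so that $F(z-v)=3/4$. By Remark 1, $v_i<z_i$. The concave function $\log F_i$ lies below its tangent plane at $z$, so (3.4) gives

$$F_i(z-tv)\le F_i(z)\,e^{\rho+\kappa v_i}\qquad(0\le t\le1).$$

Multiplying by $v_i$, summing and integrating in $t$, we obtain

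$$\frac14-\varepsilon=F(z)-F(z-v)\le e^\rho\sum_iv_ie^{\kappa v_i}F_i(z). \tag{3.5}$$

We now bound the right side by means of Theorem 1. By the assumption on $b$, we can choose $k$ and $0<\tau<2/c$ so that

$$\tau':=\Bigl(1-\frac1k-\frac1b\Bigr)\tau>\kappa.$$

Both $k$ and $c\tau$ can be taken to depend only on $b$ and $c\kappa$. Below, $C$ denotes constants with the same dependence.

For $r\ge0$ put

$$I(r)=\{i:v_i\ge r\},\qquad S(r)=\sum_{i\in I(r)}v_iF_i(z).$$

If $I(r)$ is not empty, consider the convex function

$$X(y)=\max_{i\in I(r)}\frac{a_i\cdot y-z_i}{v_i}.$$

It is at most $-1$ on the polyhedron $A=\{y:a_i\cdot y\le z_i-v_i\text{ for all }i\}$, and $P\{A\}=3/4$.

For this $X$, the left side of (2.1) equals $\sum_{i\in I(r)}v_i\widetilde F_i(z)$, where $\widetilde F$ is the distribution function of the $\beta_i$ with $i\in I(r)$. Omitting constraints enlarges the remaining facets, so $\widetilde F_i\ge F_i$. The left side of (2.1) is therefore at least $S(r)$.

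The probability of $X(\xi)>0$ is at most $\varepsilon$. On this event the distance of $\xi$ from $A$ is at least $r$, so by Lemma 3 the probability is also at most $Ce^{-\tau r}$. We use the first bound with exponent $1/b$ and the second with exponent $1-1/k-1/b$. Theorem 1 then gives

$$S(r)\le C\,\Gamma\,\varepsilon^{1/b}e^{-\tau'r}.$$

Consequently

$$\sum_iv_ie^{\kappa v_i}F_i(z)=S(0)+\kappa\int_0^\infty e^{\kappa r}S(r)\,dr\le C\,\Gamma\,\varepsilon^{1/b}.$$

Together with (3.5) and (3.1), this gives $1/8\le C\delta^{1/b}$. That is false for sufficiently small $\delta$, and (3.3) is proved.

The curve $z(\lambda)=M_\lambda(z,z')$ satisfies $\ddot z_i=(\kappa+\rho/z_i)\dot z_i^2$. By (3.3), $F$ is concave along this curve, provided that the curve stays in $\{F\ge p_0\}$. To check that it does, let $\mathbf 1=(1,\dots,1)$ and put

$$\mu(t)=\min_{0\le\lambda\le1}F\bigl(M_\lambda(z+t\mathbf1,\,z'+t\mathbf1)\bigr)\qquad(t\ge0).$$

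This function is continuous and tends to 1. If $\mu(0)<p_0$, then $\mu(t)=p_0$ for some $t>0$. For this $t$, the function $F$ is concave along the corresponding curve and attains its minimum at an endpoint. But both endpoint values exceed $p_0$, a contradiction. Hence $\mu(0)\ge p_0$, and (3.2) follows.

Finally, let the $a_i$ be arbitrary unit vectors. Adjoin to $\xi$ an independent vector of $m$ independent centred normal variables of variance $c^2$. Since $Lc^2\ge1$, conditions (1.2) and (1.3) hold in $R^{n+m}$ with the same constants. For $0<s<1$ the unit vectors

$$\bigl(\sqrt{1-s^2}\,a_i,\;se_i\bigr)\qquad(i=1,\dots,m)$$

are linearly independent, and the expectations remain non-negative. The corresponding distribution functions converge to the continuous function $F$ as $s\to0$.

For $t>0$, positivity of the density gives $F(z+t\mathbf1)>p_0$ and $F(z'+t\mathbf1)>p_0$. We apply the case already proved at these two points, let $s\to0$, and then let $t\to0$. ∎

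For compact convex sets $A,B$ with positive support functions $h_A,h_B$, put

$$M_\lambda(A,B)=\bigl\{y:\ a\cdot y\le M_\lambda(h_A(a),h_B(a))\text{ for all unit vectors }a\bigr\}.$$

**Theorem 3.** *Let $\xi,\rho,\kappa,p_0$ be as in Theorem 2, and let $E\xi=0$. If $A$ and $B$ are compact convex sets of probability at least $p_0$, then*

$$P\{M_\lambda(A,B)\}\ge\lambda P\{A\}+(1-\lambda)P\{B\}\qquad(0\le\lambda\le1). \tag{3.6}$$

*Proof.* The support functions are positive by Remark 1. Take a dense sequence of unit vectors $a_i$. Apply Theorem 2 to its first $m$ terms, with $z_i=h_A(a_i)$ and $z_i'=h_B(a_i)$. Then $F(z)\ge P\{A\}$ and $F(z')\ge P\{B\}$. As $m\to\infty$, the polyhedra on the left of (3.2) decrease to $M_\lambda(A,B)$. ∎

*Remark 3.* The case $\kappa=0$ is (1.4). With $q=1$ it shows that $P\{A+t\}$ is a concave function of the vector $t$ on the set where it is at least $p_0$, and that this set is convex. With $q=0$ it shows the same for $P\{e^tA\}$ as a function of the real number $t$. For the normal distribution and symmetric $A$, logarithmic concavity of the latter function at all levels was proved in [7].

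**4. Examples, and limits of the main theorems.** If $\alpha I\le\nabla^2Q\le LI$ with $\alpha>0$, the Brascamp–Lieb inequality [4] allows $c^2=1/\alpha$. The distribution then enters (3.1), for $\kappa=0$, only through the condition number $L/\alpha$.

If the coordinates of $\xi$ are independent, we may take for $L$ and $c$ the largest of their one-dimensional values. For instance, one level serves all systems of linear combinations of independent standard logistic variables.

For any logarithmic concave distribution with $n\ge2$, Klartag [13] allows $c^2=C\|\operatorname{Cov}\xi\|\log n$, where $C$ is absolute and the norm is the operator norm. Any better bound on $c$ can be inserted in (3.1) directly.

A further family is $\xi=\eta+\sigma\zeta$, where $\eta$ is an arbitrary logarithmic concave vector, $\sigma>0$, and $\zeta$ is an independent standard normal vector. Here $Q$ is convex and

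$$\nabla^2Q(y)=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(\eta\mid\xi=y)\le\sigma^{-2}I.$$

If $\eta$ has Poincaré constant $c_0$, we may take $c^2=c_0^2+\sigma^2$. Thus every logarithmic concave vector is covered once a normal error is added.

The number $\delta$ furnished by Section 2 is extremely small. For this last family we can give a numerical level.

**Theorem 4.** *For $\xi=\eta+\sigma\zeta$ as above and $\kappa=0$, Theorems 2 and 3 hold with*

$$p_0=1-\frac{e^{-2\rho}}{30\,(1+c_0/\sigma)^2}. \tag{4.1}$$

*Proof.* Only the contradiction to (3.5) needs a new argument. In the final approximation we adjoin normal variables of variance $\sigma^2$ and extend $\eta$ by zeros.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define

$$U(s,y)=\Phi^{-1}\bigl(P\{a_i\cdot(y+\sigma\zeta)\le z_i-sv_i\text{ for all }i\}\bigr).$$

Ehrhard's theorem [8] says that $\Phi^{-1}$ of the normal measure is concave under Minkowski combinations of convex sets. Hence $U$ is jointly concave. The normal shift inequality [14] says that $\Phi^{-1}(P\{y+\sigma\zeta\in A\})$ is $1/\sigma$-Lipschitz in $y$ for every Borel set $A$ of non-trivial measure.

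Since $E\Phi(U(1,\eta))=3/4$, the set $K=\{y:U(1,y)\ge0\}$ contains $\eta$ with probability at least $1/2$. Put $D=\operatorname{dist}(\eta,K)/\sigma$. Then $U(1,\eta)\ge-D$. As in Lemma 3, $ED^2\le2c_0^2/\sigma^2$.

Let $u=\max\{U(0,\eta),0\}$, so that $E(1-\Phi(u))\le\varepsilon$. By concavity in $s$,

$$\sum_iv_iF_i(z)=-E\bigl[\phi(U(0,\eta))\,\partial_sU(0,\eta)\bigr]\le E\bigl[\phi(u)(u+D)\bigr].$$

For $u\ge0$ we have the elementary bounds

$$\phi(u)\le(1+u)(1-\Phi(u)),\qquad(1+u)\phi(u)<0.65,\qquad u^2(1+u)\phi(u)<1.$$

The Cauchy–Schwarz inequality now gives

$$\sum_iv_iF_i(z)\le\sqrt\varepsilon\,\bigl(1+\sqrt{1.3}\,c_0/\sigma\bigr).$$

Under (4.1), the right side of (3.5) is at most $\sqrt{1.3/30}<0.21$. Its left side is at least $1/4-1/30>0.21$. ∎

Some condition such as (1.2) is necessary. For the uniform distribution on a ball $A$ centred at the origin, with $n\ge2$, the function $P\{tA\}=t^n$ is strictly convex up to the level 1.

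To examine the form of (3.1), take $n=1$ and $\xi=\eta-1+\sigma\zeta$, where $\eta$ is standard exponential and $0<\sigma<1$. We may take $L=\sigma^{-2}$ and $c^2=4+\sigma^2$. The density is

$$f(x)=e^{-x-1+\sigma^2/2}\,\Phi\Bigl(\frac{x+1}\sigma-\sigma\Bigr).$$

Since $F$ is smooth, (3.2) implies (3.3) wherever $F>p_0$. We draw three conclusions.

(i) We have $f'>-f$ everywhere, so for $\kappa=1$ no level below 1 suffices. Letting $\sigma\to0$, we see that the number 2 in the condition $\kappa<2/c$ cannot be increased.

(ii) For $\kappa=0$ and $\rho>0$, inequality (3.3) fails at $z=\rho$, where $1-F(z)\le e^{-\rho}$. Hence the factor $e^{-b\rho}$, valid for every $b>1$, cannot be replaced by one with $b<1$.

(iii) Put $t=\sqrt{2\log(1/\sigma)}$. At $z=1-\sigma(t+\sigma)$, the density of $-\xi$ has logarithmic derivative $1-\phi(t)/(\sigma\Phi(t))>0$. Moreover $P\{-\xi>z\}\le\sigma(t+2)$. Thus even for $\rho=\kappa=0$, the number $1-p_0$ cannot be of larger order than $\sqrt{\log\Gamma/\Gamma}$ as $\Gamma\to\infty$.

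A power of $\Gamma$ is therefore necessary in (3.1). For $\kappa=0$ the best exponent lies between $1/2$ and $1$, and we have not determined it. The Wishart, multivariate beta and Dirichlet distributions treated in [19] do not satisfy (1.2). In their logarithmic concave range they are covered after a normal error has been added.

**5. Application to probabilistic constraints.** We can now answer the question of Section 1 for the distributions satisfying (1.2).

**Theorem 5.** *Let $\beta,\psi,p_0$ be as in Theorem 2 or Theorem 4. Let $g_1,\dots,g_m$ be positive functions on a convex set $K$ such that every $\psi(g_i)$ is concave. Then, for every $p\ge p_0$, the points of $K$ satisfying* (1.1) *form a convex set, and $h$ is concave on this set.*

*Proof.* Write $g=(g_1,\dots,g_m)$, so that $h=F(g)$. The hypothesis means that

$$g(\lambda x+(1-\lambda)x')\ge M_\lambda(g(x),g(x'))$$

coordinatewise. If $h(x)\ge p$ and $h(x')\ge p$, then the monotonicity of $F$ and (3.2) give

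$$h(\lambda x+(1-\lambda)x')\ge\lambda h(x)+(1-\lambda)h(x')\ge p.\qquad∎$$

Three choices of the parameters illustrate the scope of the theorem.

- For $\rho=1$, $\kappa=0$, the $g_i$ may be any positive logarithmic concave functions, such as products of positive concave functions.
- For $\rho=2$, $\kappa=0$, the theorem covers the system $s_i(x)\beta_i\le d_i$ $(i=1,\dots,m)$, with positive convex functions $s_i$ and constants $d_i>0$. Here the decision controls the size of each random disturbance.
- For $\rho=0$, $0<\kappa<2/c$, it is enough that the functions $e^{-\kappa g_i}$ be convex.

In each case, minimizing a convex function subject to (1.1) with $p\ge p_0$ is a convex programming problem. Once the distribution of $\xi$ and the parameters $\rho,\kappa$ are fixed, the same level $p_0$ serves any number of constraints and decision variables.
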